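# The exact exponential cost of Gaussian least squares on arbitrary domains, with an application to non-monotone projection methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the projections needed to minimize $\|Ax-b\|^2$ globally over a closed set $\Gamma\subseteq\mathbb R^n$ known only through its nearest-point map. Here $A$ is an $m\times n$ Gaussian matrix and $b=Ax^*$ with $x^*\in\Gamma$. The secant directions of $\Gamma$ at $x^*$ have squared Gaussian width at most $\Delta$, where $\log n\ll\Delta\ll n$. When $m/\Delta$ tends to a limit in $(1,2]$, we prove that the best randomized algorithm needs $\exp(\Delta-m/2+o(\Delta))$ projections, in the worst case over $\Gamma$, for every fixed accuracy. The upper bound is attained by a pruned random tree search built from gradient projection steps. For limits below $1$, we find the leading term of the exponent for reaching $x^*$ at high accuracy. We also give domains on which the non-monotone spectral projected gradient method remains trapped for every limit below $4$.

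*Keywords:* Arbitrary domains; Global minimization; Projection oracle; Gaussian width; Non-monotone algorithm

## 1. Introduction

There are many nonconvex sets on which nearest points are easy to compute. Sparse vectors, matrices of low rank and matrices with orthonormal columns are familiar examples. This has encouraged the design of methods that treat the feasible set as a black box. Francisco, Viloche Bazán and Weber Mendonça [9] proposed a non-monotone spectral projected gradient method (NSPG) of this kind, based on the acceptance rule of Zhang and Hager [17]. They proved that its accumulation points are stationary on an arbitrary closed set. They also credited non-monotonicity with saving projections and with avoiding local minima.

These two observations raise a question that a stationarity theorem cannot answer: how many projections does it take to reach a *global* minimizer on an arbitrary domain? Some assumption is needed, since even the Procrustes problem treated in [9] is NP-hard [14]. We study the standard random model

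$$
\begin{aligned}\text{minimize}\quad& f(x)=\tfrac12\|Ax-b\|^2\\ \text{s.t.}\quad& x\in\Gamma,\end{aligned}\tag{1}
$$

where $\Gamma\subseteq\mathbb R^n$ is closed, $A\in\mathbb R^{m\times n}$ has independent standard normal entries, and $b=Ax^*$ for a fixed $x^*\in\Gamma$. The size of the domain is measured through

$$
K=\overline{\operatorname{conv}}\Big(\{0\}\cup\Big\{\frac{x-x^*}{\|x-x^*\|}:x\in\Gamma,\ x\ne x^*\Big\}\Big).
$$

We suppose only that $w(K)^2\le\Delta$, where $w(S)=\mathbb E\sup_{z\in S}\langle g,z\rangle$ is the Gaussian width and $g$ is a standard normal vector.

If $m/\Delta\to\beta>1$, Gordon's inequalities [10] show that, with probability tending to one,

$$
\big(\sqrt\beta-1-o(1)\big)\|x-x^*\|\le\frac{\|Ax-b\|}{\sqrt\Delta}\le\big(\sqrt\beta+1+o(1)\big)\|x-x^*\|\quad\text{for all }x\in\Gamma.\tag{2}
$$

Thus $x^*$ is the unique solution, and minimizing $f$ is equivalent to approaching $x^*$. For convex domains, the squared width marks the phase transition of convex programming [1,5].

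For general domains, the closest published work that we know is by Oymak, Recht and Soltanolkotabi [13]. They prove linear convergence of gradient projection when $m$ exceeds about $\Delta$ for convex sets, and about $32\Delta$ for nonconvex sets. Other guarantees restrict the concavity of the set [3]. Such results give sufficient conditions for a particular method. They do not determine the cost when the solution is unique but those conditions fail.

We determine this cost, including the constant in the exponent. An algorithm receives $A$, $b$, $\Delta$, a point $x_0$ and a bound $r_0\ge\|x_0-x^*\|$. It may use randomness and unlimited arithmetic, but it learns about $\Gamma$ only by requesting projections. It *succeeds* if one of the projections returned lies within $\varepsilon r_0$ of $x^*$. Let $T_\varepsilon=T_\varepsilon(n,m,\Delta)$ be the least budget of projections with which some algorithm succeeds with probability at least $1/2$ on every instance with $w(K)^2\le\Delta$. The probability includes the choice of $A$. We consider sequences with

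$$
\Delta\to\infty,\qquad \Delta/n\to0,\qquad (\log n)/\Delta\to0,\qquad m/\Delta\to\beta\in(0,\infty).\tag{3}
$$

Our main result, Theorem 9, gives for every fixed $\varepsilon\in(0,1)$

$$
T_\varepsilon=\exp\Big(\Delta-\frac m2+o(\Delta)\Big)\qquad\text{if }1<\beta\le2.\tag{4}
$$

In this range, each missing equation costs a factor $\sqrt e$ in projections, to leading order. The exponent $\Delta^{-1}\log T_\varepsilon$ tends to zero for $\beta\ge2$. For $\beta<1$ it behaves like $(1-\beta)\log(1/\varepsilon)$ as $\varepsilon\to0$.

The main work is the upper bound in (4), which must hold for every closed set. A random guess occasionally points towards $x^*$, but a general domain can make many wrong guesses look equally good. Drawing in one step a guess precise enough to exclude them would give too large an exponent. We therefore refine guesses gradually along a tree and discard those that fail a convex test. The key estimate is that only about $e^{\Delta-m/2}$ misleading guesses survive at any depth, although the tree is much larger.

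Several ingredients are borrowed. Pruning a tree by a likelihood threshold comes from sequential decoding [8], and the gradual refinement of a Gaussian observation from stochastic localization [7]. The test uses the mean and variance of a mixture of feasible points, as in $Q$-aggregation [6], and is carried out by Blackwell's approachability iteration [4]. The count uses an inequality for the Wills functional [11,16], suggested by the role of that functional in universal coding [12].

Section 2 presents the algorithm and Section 3 analyzes it. Section 4 proves the lower bounds and the main theorem, and then returns to NSPG. Section 5 collects the conclusions.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $t_+=\max\{t,0\}$. We write $P(y)$ for any nearest point of $\Gamma$ to $y$, so that $\|P(y)-x^*\|\le2\|y-x^*\|$. A *mixture* is a random vector $X$ with finitely many values, all in $\Gamma$, and $\bar x=\mathbb EX$ is its mean. The orthogonal projector onto the row space of $A$ is $\Pi$.

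## 2. Model algorithm

Fix $\alpha\in(0,1)$, the loss allowed in the exponent, and set

$$
\eta=\frac1{\lceil2000/\alpha^3\rceil},\quad H=\Big\lceil\frac4{\alpha\eta}\Big\rceil,\quad B=\big\lceil e^{(1+\eta)\eta\Delta/2}\big\rceil,\quad M=\big\lceil e^{\Delta-m/2+\alpha\Delta/2}\big\rceil.
$$

The algorithm keeps a ball with center $c$ and radius $r$ that should contain $x^*$. Each iteration shrinks the radius by the factor $1-\eta$. Within an iteration we use *normalized coordinates*, replacing $x$ by $(x-c)/r$ and $b$ by $(b-Ac)/r$. The current ball is then the unit ball, while $A$ and $K$ are unchanged.

For a guess $y\in\mathbb R^n$, define

$$
F_y(x)=\Big(\frac{Ax-b}{\sqrt m},\ \|x\|^2-1,\ \|x\|^2-2\langle y,x\rangle+1\Big)\in\mathbb R^m\times\mathbb R\times\mathbb R.
$$

For $u=(u_0,u_1,u_2)$ in this space, let $u^+=(u_0,(u_1)_+,(u_2)_+)$. A mixture $X$ is a *witness* for $y$ if

$$
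\big\|(\mathbb EF_y(X))^+\big\|\le4\eta^2.\tag{5}
$$

The following procedure searches for a witness.

**Algorithm 1** *(Test of a guess $y$).* Set $L=1+\|y\|+\|A\|/(\eta^2\sqrt m)$, $I=\lceil(20L^2/\eta^2)^2\rceil$, $S_0=0$ and $i=0$.

**Step 1.** Let $u=S_i^+/\|S_i^+\|$, or $u=0$ if $S_i^+=0$. Compute

$$
p_{i+1}=P\left(\frac{2u_2y-A^Tu_0/\sqrt m}{2(u_1+u_2+\eta^2)}\right).\tag{6}
$$

**Step 2.** Set $S_{i+1}=S_i+F_y(p_{i+1})$ and $i\leftarrow i+1$. If $i<I$, return to Step 1.

**Step 3.** Let $X$ be uniformly distributed on the list $p_1,\dots,p_I$. If (5) holds, accept $y$ and record $\bar x$. Otherwise reject $y$.

For $i\ge1$, the vector $A^Tu_0$ is a nonnegative multiple of the gradient of $f$ at the average of $p_1,\dots,p_i$. Thus (6) is a gradient projection step, and it requires the same subproblem as NSPG.

The guesses come from a rooted tree of depth $H$ in which each non-leaf node has $B$ children. Every edge carries an independent standard normal vector in $\mathbb R^n$. A node of depth $k$, reached along edges carrying $\xi_1,\dots,\xi_k$, has the guess

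$$
y=\frac{\xi_1+\dots+\xi_k}{k\sqrt{\eta\Delta}}.\tag{7}
$$

Only visited nodes need to be generated.

**Algorithm 2** *(Pruned tree search).* Given $x_0$, $r_0>0$ and $\varepsilon\in(0,1)$, set $c\leftarrow x_0$ and $r\leftarrow r_0$.

**Step 1.** If $r\le\varepsilon r_0/2$, return $P(c)$. Otherwise pass to normalized coordinates, take a new tree, let $\mathcal S_0$ consist of its root, and set $k\leftarrow1$.

**Step 2.** Apply Algorithm 1 to every child of every node of $\mathcal S_{k-1}$. Let $\mathcal S_k$ be the set of accepted children.

**Step 3.** If $\mathcal S_k$ is empty, set $d=0$ and go to Step 5.

**Step 4.** If $|\mathcal S_k|\le M$ and $k<H$, set $k\leftarrow k+1$ and return to Step 2. Otherwise choose a node of $\mathcal S_k$ uniformly at random, and let $d$ be its recorded mean.

**Step 5.** In the original coordinates, set $c\leftarrow c+rd$ and then $r\leftarrow(1-\eta)r$. Return to Step 1.

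The centers need not be feasible, and $f$ need not decrease along them. Step 4 treats an overflow as a success: misleading nodes are few, so a large population must consist mostly of useful ones.

## 3. Convergence analysis

The analysis is non-asymptotic and allows a small residual at $x^*$. We assume the following.

**A1.** $\Gamma$ is closed, $x^*\in\Gamma$, $w(K)^2\le\Delta$ and $1\le\Delta\le n$.

**A2.** $A$ has independent standard normal entries and $(1+\alpha)\Delta\le m\le2\Delta$.

**A3.** $\|x_0-x^*\|\le r_0$ and $\|Ax^*-b\|\le\eta^2\varepsilon r_0\sqrt m/2$.

In this section $\beta=m/\Delta$, and $C$ denotes positive constants that depend only on $\alpha$. We may suppose $\Delta\ge64/\eta^2$, since otherwise the probability bounds in Theorem 6 are void for large $C$.

An iteration is *valid* if its ball contains $x^*$. In the normalized coordinates of a valid iteration, A3 and $r>\varepsilon r_0/2$ give

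$$
\|x^*\|\le1,\qquad\|Ax^*-b\|\le\eta^2\sqrt m.\tag{8}
$$

We use three published facts.

*Gaussian concentration.* A $\kappa$-Lipschitz function of a standard normal vector exceeds its mean by $t>0$ with probability at most $e^{-t^2/(2\kappa^2)}$.

*Gordon's comparison* [10], in the form recalled in [15]. Let $Z\subset\mathbb R^n$ be nonempty and compact, let $\psi$ be continuous and let $\lambda>0$. Let $g_0\in\mathbb R$, $h\in\mathbb R^n$, $h'\in\mathbb R^m$ and $A$ be independent and standard normal. Then

$$
\mathbb E\max_{z\in Z}\big[\psi(z)-\lambda\|Az\|-\lambda g_0\|z\|\big]\le\mathbb E\max_{z\in Z}\big[\psi(z)-\lambda\langle h,z\rangle-\lambda\|h'\|\|z\|\big].\tag{9}
$$

*The Wills functional inequality* [11,16]. For every nonempty compact $S\subset\mathbb R^n$,

$$
\mathbb E\exp\Big(\max_{x\in S}\big[\langle g,x\rangle-\tfrac12\|x\|^2\big]\Big)\le e^{w(S)}.\tag{10}
$$

The first two lemmas show that the population is unlikely to die out, unless the present center is already good enough.

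**Lemma 1.** *Suppose that (8) holds, $\|x^*\|\ge1-\eta$ and $\langle y,x^*\rangle\ge\|x^*\|$. Then Algorithm 1 accepts $y$.*

**Proof.** The first block of $F_y(x^*)$ has norm at most $\eta^2$. The second is nonpositive, and the third is at most $(1-\|x^*\|)^2\le\eta^2$. Hence $\|F_y(x^*)^+\|\le2\eta^2$.

Completing the square shows that $p_{i+1}$ minimizes $\langle u,F_y(x)\rangle+\eta^2\|x\|^2$ over $\Gamma$. Since $\|u\|\le1$ and $u_1,u_2\ge0$, comparison with $x^*$ gives

$$
\langle u,F_y(p_{i+1})\rangle\le3\eta^2.
$$

The point projected in (6) has norm at most $L-1$. Therefore $\|p_{i+1}-x^*\|\le2L$ and $\|p_{i+1}\|\le3L$. The three blocks of $F_y(p_{i+1})$ have norms at most $3L^2$, $9L^2$ and $16L^2$, so $\|F_y(p_{i+1})\|\le R:=20L^2$. It follows that

$$
\|S_{i+1}^+\|^2\le\|S_i^++F_y(p_{i+1})\|^2\le\|S_i^+\|^2+6\eta^2\|S_i^+\|+R^2.
$$

By induction, $\|S_i^+\|\le3\eta^2i+R\sqrt i$. The choice of $I$ gives $\|S_I^+\|/I\le4\eta^2$, which is (5). □

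**Lemma 2.** *In a valid iteration with $\|x^*\|\ge1-\eta$, the probability that Step 3 finds an empty set is at most $Ce^{-\Delta/C}$.*

**Proof.** Call an edge favorable if its vector satisfies $\langle\xi,x^*\rangle\ge\sqrt{\eta\Delta}\,\|x^*\|$. This has probability at least $e^{-\eta\Delta/2}/(C\sqrt\Delta)$. A given non-leaf node therefore has no favorable outgoing edge with probability at most

$$
\exp\big(-e^{\eta^2\Delta/2}/(C\sqrt\Delta)\big)\le Ce^{-\Delta/C}.
$$

Starting at the root, follow the first favorable edge at each node. Since $H\le C$, this reaches depth $H$ except with probability $Ce^{-\Delta/C}$. By (7) and Lemma 1, every tested node on this path is accepted. □

We next bound the width of the set of means that fit the equations but make no progress. Consider the finite grid

$$
\mathcal G=\{1-\eta,1,1+\eta,\dots,2\}\times\{0,\eta,\dots,1\}.
$$

A pair $(a,v)\in\mathcal G$ will record the distance from the mean of a mixture to $x^*$, and the variance of that mixture. Put

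$$
t=(a+\eta)^2+v+\eta,\qquad Z_{a,v}=\big\{z\in\sqrt t\,K:\ \|z\|\ge a,\ \|Az\|\le5\eta^2\sqrt m\big\}.
$$

These sets depend on $K$ and $A$, but not on the iteration.

**Lemma 3.** *With probability at least $1-Ce^{-\Delta/C}$, we have $\|A\|\le\sqrt n+2\sqrt m$, and every nonempty $Z_{a,v}$ satisfies*

$$
v>\frac\alpha2\qquad\text{and}\qquad w(Z_{a,v})\le\sqrt\Delta\Big(\sqrt{(v+1-\beta)_+}+4\sqrt\eta\Big).\tag{11}
$$

**Proof.** The bound on $\|A\|$ follows from $\mathbb E\|A\|\le\sqrt n+\sqrt m$ and concentration.

Fix $(a,v)$ and let $Z=\{z\in\sqrt t\,K:\|z\|\ge a\}$, which we may assume nonempty. For a fixed $0<\lambda\le\eta^{-1/2}$, define

$$
\Phi(A)=\mathbb E_g\max_{z\in Z}\big[\langle g,z\rangle-\lambda\|Az\|\big].
$$

Apply (9) with $\psi(z)=\langle g,z\rangle$, remove $g_0$ by Jensen's inequality, and average over $g$. The vector $g-\lambda h$ is distributed as $\sqrt{1+\lambda^2}\,g$, and $\mathbb E\|h'\|\ge\sqrt m-1$. Thus

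$$
\mathbb E\Phi(A)\le\sqrt{(1+\lambda^2)t\Delta}-\lambda a(\sqrt m-1).
$$

Since $t\le9$, the function $\Phi$ is $3\lambda$-Lipschitz in the Frobenius norm. Except with probability $e^{-\Delta/C}$, it exceeds its mean by at most $\sqrt{\eta\Delta}/2$. Both $\lambda a$ and $5\lambda\eta^2\sqrt m$ are at most $\sqrt{\eta\Delta}/4$.

If $Z_{a,v}$ is nonempty, then $0\le w(Z_{a,v})\le\Phi(A)+5\lambda\eta^2\sqrt m$. Outside the exceptional event, this gives

$$
0\le\frac{w(Z_{a,v})}{\sqrt\Delta}\le\sqrt{(1+\lambda^2)t}-\lambda a\sqrt\beta+\sqrt\eta.\tag{12}
$$

From $1-\eta\le a\le2$ and $1<\beta\le2$ we also have

$$
t-\beta a^2\le v-(\beta-1)a^2+6\eta\le v+1-\beta+8\eta.\tag{13}
$$

Suppose first that $v\le\alpha/2$, and take $\lambda=\eta^{-1/2}$. By (13), $\beta a^2-t\ge\alpha/4$, so $a\sqrt\beta-\sqrt t\ge\alpha/24$. Since $\sqrt{1+\lambda^2}\le\lambda+1/(2\lambda)$, the right side of (12) is at most $-\alpha/(24\sqrt\eta)+3\sqrt\eta<0$. Hence $Z_{a,v}$ is empty.

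Suppose now that $v>\alpha/2$. Take

$$
q=\sqrt{(v+1-\beta)_++8\eta},\qquad\lambda=a\sqrt\beta/q\le\eta^{-1/2}.
$$

By (13), $t\le q^2+\beta a^2$. The right side of (12) is therefore at most $q+\sqrt\eta$, which gives (11). A union bound over $\mathcal G$ finishes the proof. □

We call $A$ *regular* if it satisfies the conclusion of Lemma 3. A node is *misleading* if its guess has some witness with $\|\bar x-x^*\|>1-\eta$. Let $N_k$ count the misleading nodes of depth $k$ in the whole tree, whether visited or not. The next estimate is the source of the exponent in (4).

**Lemma 4.** *Fix a regular $A$ and a valid iteration. With expectation taken over the tree,*

$$
\mathbb EN_k\le Ce^{\Delta-m/2+\alpha\Delta/4}\quad(1\le k\le H),\qquad\mathbb EN_H\le Ce^{-\Delta/4}.
$$

**Proof.** Let $X$ be a witness for $y$ such that $z=\bar x-x^*$ has $\|z\|>1-\eta$. Write $V=\mathbb E\|X-\bar x\|^2$. By (5),

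$$
\|\bar x\|^2+V\le1+4\eta^2,\qquad 2\langle y,\bar x\rangle-\|\bar x\|^2\ge1+V-4\eta^2.\tag{14}
$$

In particular, $\|z\|\le2+\eta$ and $V\le1+\eta$. Choose $(a,v)\in\mathcal G$ with $\|z\|\in[a,a+\eta]$ and $V\in[v,v+\eta]$.

The set $K$ is convex and contains $0$, so

$$
z\in\big(\mathbb E\|X-x^*\|\big)K\subseteq\sqrt{\|z\|^2+V}\,K\subseteq\sqrt t\,K.
$$

Also $\|Az\|\le5\eta^2\sqrt m$ by (5) and (8). Hence $z\in Z_{a,v}$.

Put $s=k\eta$ and $\gamma=s\Delta$. At a fixed node of depth $k$, (7) gives $y=g/\sqrt\gamma$ with $g$ standard normal. If the node is misleading, (14) shows that for some nonempty $Z_{a,v}$,

$$
\max_{x\in\sqrt\gamma\,(x^*+Z_{a,v})}\big[\langle g,x\rangle-\tfrac12\|x\|^2\big]\ge\frac\gamma2(1+v-4\eta^2).
$$

Gaussian width is translation invariant. By (10) and Markov's inequality, this event has probability at most

$$
\exp\Big(\sqrt\gamma\,w(Z_{a,v})-\frac\gamma2(1+v-4\eta^2)\Big).
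$$

There are $B^k\le2^He^{(1+\eta)\gamma/2}$ nodes of depth $k$. When the two bounds are multiplied, the leading terms $\gamma/2$ cancel. By (11),

$$
\mathbb EN_k\le C\max_{\alpha/2<v\le1}\exp\Big(\Delta\big[\varphi(s,v)+4\sqrt{s\eta}+s\eta\big]\Big),
$$

where

$$
\varphi(s,v)=\sqrt{s(v+1-\beta)_+}-\frac{sv}2.
$$

Since $s\le5/\alpha$, we have $s\eta\le\alpha^2/400$, and so $4\sqrt{s\eta}+s\eta\le\alpha/4$.

For $v\le1$ we have $(v+1-\beta)_+\le(2-\beta)v$. Therefore, at every depth,

$$
\varphi(s,v)\le\sqrt{(2-\beta)sv}-\frac{sv}2\le1-\frac\beta2.
$$

This proves the first claim.

For $v>\alpha/2$ we also have $(v+1-\beta)_+\le v-\alpha/2$. At depth $H$, where $s\ge4/\alpha$, this gives

$$
\varphi(s,v)\le\sqrt{s(v-\alpha/2)}-\frac{s(v-\alpha/2)}2-\frac{s\alpha}4\le-\frac12.
$$

The second claim follows. □

**Lemma 5.** *Fix a regular $A$. With probability at least $1-Ce^{-\Delta/C}$, a valid iteration produces a ball containing $x^*$ and uses at most $C(n/\Delta)^2e^{\Delta-m/2+\alpha\Delta}$ projections.*

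**Proof.** We need $\|d-x^*\|\le1-\eta$ in normalized coordinates. If $d=0$ is set at Step 3, this can fail only when $\|x^*\|>1-\eta$, and Lemma 2 bounds that probability.

If $d$ is set at Step 4, failure requires choosing a misleading node. The choice is made either among more than $M$ nodes or at depth $H$. By Lemma 4, the probability of such a failure is at most

$$
\sum_{k=1}^H\frac{\mathbb EN_k}M+\mathbb EN_H\le Ce^{-\alpha\Delta/4}.
$$

The iteration tests at most $HMB\le Ce^{\Delta-m/2+\alpha\Delta}$ nodes. The whole tree has at most $e^{C\Delta}$ edges, and $\Delta\le n$. By concentration, all edge vectors have norm at most $C\sqrt n$, except with probability $e^{-\Delta}$. Then (7) and the bound on $\|A\|$ give $L\le C\sqrt{n/\Delta}$ at every node. Each test therefore uses $I\le C(n/\Delta)^2$ projections. □

We can now state the global convergence result.

**Theorem 6.** *Assume A1 and A2. With probability at least $1-Ce^{-\Delta/C}$, the matrix $A$ has the following property. For all $b$, $x_0$, $r_0$ and $\varepsilon\in(0,1)$ satisfying A3, Algorithm 2 returns $\hat x\in\Gamma$ with $\|\hat x-x^*\|\le\varepsilon r_0$ after at most*

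$$
C\Big(\frac n\Delta\Big)^2\log\frac2\varepsilon\;\exp\Big(\Delta-\frac m2+\alpha\Delta\Big)\tag{15}
$$

*projections, except with probability $C\log(2/\varepsilon)e^{-\Delta/C}$ over its own random choices. The constant $C$ depends only on $\alpha$.*

**Proof.** By Lemma 3, we may take $A$ regular. There are at most $C\log(2/\varepsilon)$ iterations, and the first is valid. Each uses a new tree, so Lemma 5 applies conditionally on the past for as long as the iterations remain valid. If none fails, the last center is within $\varepsilon r_0/2$ of $x^*$. Its projection is then within $\varepsilon r_0$. □

**Remark 1.** Each projection is accompanied by one product with $A$, one with $A^T$ and $O(n)$ other operations. The arithmetic cost therefore has the same exponential factor as (15).

**Remark 2.** No regularity of $\Gamma$ is used, and ties between nearest points may be broken arbitrarily. The perturbation $b-Ax^*$ allowed by A3 may depend on $A$.

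## 4. Lower bounds

We now show that no algorithm has a smaller exponent. Throughout this section (3) holds and $b=Ax^*$. The first example is built from two small balls,

$$
\Gamma_\rho=\{x:\|x-e_1\|\le\rho\}\cup\{x:\|x+e_1\|\le\rho\},
$$

where $e_1$ is the first coordinate vector.

**Lemma 7.** *If $\beta<2$, then $\liminf\Delta^{-1}\log T_\varepsilon\ge1-\beta/2$ for every $\varepsilon\in(0,1)$.*

**Proof.** Fix $0<\alpha<(2-\beta)/6$ and put

$$
\rho=(1-\alpha)\sqrt{2\Delta/n},\qquad x_0=0,\qquad r_0=1+\rho.
$$

Draw $x^*$ uniformly from the sphere of radius $r_0$, independently of $A$, and let $\Gamma=\Gamma_\rho\cup\{x^*\}$.

Since $\rho\to0$, the distance from $x^*$ to $\Gamma_\rho$ tends to $\sqrt2$ in probability. For each fixed $x^*\notin\Gamma_\rho$ and large $n$,

$$
w(K)\le\frac{\mathbb E|g_1|+\mathbb E|\langle g,x^*\rangle|+\rho\,\mathbb E\|g\|}{\operatorname{dist}(x^*,\Gamma_\rho)}\le\frac{3+(1-\alpha)\sqrt{2\Delta}}{\operatorname{dist}(x^*,\Gamma_\rho)}.
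$$

With probability tending to one, then, $w(K)^2\le\Delta$ and no point of $\Gamma_\rho$ is within $r_0$ of $x^*$. Success requires a projection equal to $x^*$.

Consider a query $y\ne0$. Take $x=\pm e_1+\rho y/\|y\|\in\Gamma_\rho$, with the sign of $y_1$. Then

$$
\|y-x\|^2\le\|y\|^2-2\rho\|y\|+r_0^2.
$$

Hence $x^*$ can be a nearest point to $y$ only if

$$
\langle y,x^*\rangle\ge\rho\|y\|.\tag{16}
$$

The query $y=0$ never returns $x^*$.

Run any algorithm on the data $(A,b)$, but answer its queries by projecting onto $\Gamma_\rho$, using a fixed rule for ties. This reference run agrees with the true run until a nonzero query satisfies (16). Condition on $A$, on $\Pi x^*$ and on the algorithm's random choices. The reference queries are now fixed, while $(I-\Pi)x^*$ is uniform on a sphere of radius at most $r_0$ in $\ker A$.

We may suppose $\|\Pi x^*\|^2\le(\beta+\alpha)\Delta/n$, since this has probability tending to one. For a fixed query $y$, let $\theta$ be a unit vector in $\ker A$ of which $(I-\Pi)y$ is a nonnegative multiple. By the Cauchy–Schwarz inequality, (16) implies

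$$
\langle\theta,x^*\rangle_+^2\ge\rho^2-\|\Pi x^*\|^2\ge(2-\beta-5\alpha)\Delta/n.
$$

A coordinate of a uniform unit vector in $\mathbb R^N$ exceeds $t\ge0$ with probability at most $e^{-Nt^2/2}$ [2, Lemma 2.2]. Each nonzero reference query thus satisfies (16) with probability at most

$$
\exp\Big(-\frac{(1-m/n)(2-\beta-5\alpha)\Delta}{2r_0^2}\Big).
$$

By a union bound, an algorithm using at most $e^{(1-\beta/2-3\alpha)\Delta}$ projections has average success probability tending to zero. It cannot succeed with probability $1/2$ on every admissible instance. Letting $\alpha\to0$ proves the claim. □

**Lemma 8.** *If $\beta<1$, then $\liminf\Delta^{-1}\log T_\varepsilon\ge(1-\beta)\log(\sqrt{1-\beta}/\varepsilon)$.*

**Proof.** Let $\Gamma$ be a fixed subspace of dimension $N=\lfloor\Delta\rfloor$, so that $w(K)^2\le\Delta$. Take $x_0=0$, $r_0=1$ and $x^*$ uniform in the unit ball of $\Gamma$.

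Given $A$ and $b$, the point $x^*$ is uniform in a ball of dimension $N-m$, whose radius $\varrho$ tends to $\sqrt{1-\beta}$ in probability. Projections give no further information about $x^*$. Each returned point is within $\varepsilon$ of $x^*$ with conditional probability at most $(\varepsilon/\varrho)^{N-m}$. A union bound gives the claim. □

Combining these bounds with Theorem 6 yields the main result.

**Theorem 9.** *Assume (3).*

*(i) If $\beta>1$, then for every fixed $\varepsilon\in(0,1)$,*

$$
\lim\frac{\log T_\varepsilon}\Delta=\Big(1-\frac\beta2\Big)_+.
$$

*The same holds if the algorithm must output a single feasible point within $\varepsilon r_0$ of $x^*$.*

*(ii) If $\beta<1$, then the lower and upper limits of $\Delta^{-1}\log T_\varepsilon$ are both $(1-\beta+o(1))\log(1/\varepsilon)$ as $\varepsilon\to0$.*

**Proof.** (i) Take $0<\alpha<\min\{\beta-1,1\}$ and retain the first $\min\{m,\lfloor2\Delta\rfloor\}$ equations. Run Algorithm 2, stopping it if it exceeds the budget (15). Since $\log n=o(\Delta)$, Theorem 6 bounds the upper limit by $(1-\beta/2)_++\alpha$. Now let $\alpha\to0$.

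The lower bound is Lemma 7 for $\beta<2$, and is trivial for $\beta\ge2$. For the last assertion, Algorithm 2 outputs a single feasible point, and any feasible output can be turned into a returned projection with one more query.

(ii) The lower bound is Lemma 8. For the upper bound, fix $\alpha\in(0,1/2)$ and append to $A$ an independent Gaussian matrix $G$ with $\ell=\lceil(1+\alpha)\Delta\rceil-m$ rows.

With probability tending to one, the unknown vector $Gx^*$ lies in the ball of radius $2r_0\sqrt\Delta$ about $Gx_0$. This ball has a net of mesh $\eta^2\varepsilon r_0\sqrt\Delta/2$ with at most $(1+8/(\eta^2\varepsilon))^\ell$ points. For each net point, use it as the missing right-hand side and run Algorithm 2 on the enlarged system, with the corresponding budget (15). One of these runs satisfies A3, and by Theorem 6 it succeeds with probability tending to one. Therefore

$$
\limsup\frac{\log T_\varepsilon}\Delta\le(1+\alpha-\beta)\log\Big(1+\frac8{\eta^2\varepsilon}\Big)+1.
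$$

Divide by $\log(1/\varepsilon)$, let $\varepsilon\to0$, and then let $\alpha\to0$. □

### 4.1. Application to the non-monotone spectral projected gradient method

Lemma 7 applies to NSPG [9, Algorithm 2] with any memory, steplength rule or restart strategy. For a single run, more can be said. All its trial points have the form

$$
P\big(x-\tau\nabla f(x)\big),\qquad\tau\in\mathbb R,\tag{17}
$$

where $x$ is the current feasible iterate.

**Proposition 10.** *Assume (3) with $\beta<4$. There are instances with $w(K)^2\le\Delta$ and a feasible starting point for which the following holds with probability tending to one. Every sequence of steps (17) from that point stays at distance at least $1-o(1)$ times the initial distance from $x^*$, whatever the steplengths and the acceptance rule.*

**Proof.** Choose $\alpha\in(0,1/2)$ with $\sqrt\beta<2(1-\alpha)^2$. Put $\rho=(1-\alpha)\sqrt{\Delta/n}$, $\Gamma=\Gamma_\rho\cup\{0\}$, $x^*=0$ and $x_0=e_1$. For large $n$,

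$$
w(K)\le\frac{1+\rho\sqrt n}{1-\rho}\le\sqrt\Delta.
$$

Since $n\|\Pi e_1\|^2/\Delta\to\beta$ in probability, we may suppose $\|\Pi e_1\|\le2(1-\alpha)\rho$.

Let $y=x+h$, where $x\in\Gamma_\rho$ and $h$ is any vector in the row space of $A$. Then $|y_1|\ge1-\rho-2(1-\alpha)\rho\|h\|$ and $\|y\|\ge\|h\|-2$. For large $n$ it follows that

$$
|y_1|+\rho\|y\|\ge\frac{|y_1|}{2(1-\alpha)}+\rho\|y\|\ge\frac{1-\rho}{2(1-\alpha)}-2\rho>\frac12.
$$

Consequently,

$$
\min_\pm\|y\pm e_1\|^2=\|y\|^2-2|y_1|+1<(\|y\|+\rho)^2.
$$

So $y$ is strictly closer to $\Gamma_\rho$ than to $0$. Every gradient of $f$ lies in the row space of $A$, and hence no step (17) leaves $\Gamma_\rho$. All points of $\Gamma_\rho$ have norm at least $1-\rho$. □

For $2\le\beta<4$, NSPG can therefore remain trapped on instances that the tree search solves with $e^{o(\Delta)}$ projections. Relaxing the acceptance rule cannot help, because the solution is never offered as a trial point.

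## 5. Conclusions

For consistent Gaussian least-squares problems on arbitrary closed sets, in the regime (3) with $1<\beta\le2$, the number of equations and the optimal worst-case number of projections obey the exchange law

$$
m+2\log T_\varepsilon=(2+o(1))\Delta.
$$

The law is attained by a tree search that uses the same subproblem as the method of [9], tolerates small residuals and needs no regularity of the domain.

The results have several limits. The upper bound (15) holds for all $\Delta\le n$, but we have matched it only under (3). The exponent at $\beta=1$ is not determined. For $\beta<1$, Theorem 9 concerns reaching the designated point $x^*$, and finding some other point of small residual may be cheaper. The lower bounds concern black-box access and say nothing about a particular known set, such as the Stiefel manifold. Finally, the constants in Algorithm 2 were chosen for the proof, and we make no claim about its practical speed.
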